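# The price of a fixed design in adaptive regularization of linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether an adaptive estimator for a sampled linear inverse problem with Gaussian noise can also be optimal over the choice of the observation points. The smoothness is unknown and lies in a compact interval. With a fixed design the answer is in general no. For deconvolution with a power-law transfer function, observed one frequency at a time, we characterize the attainable asymptotic risks by an explicit Kraft inequality. The effective sample size is divided by $c\log n$, where $c$ increases to $(\log 2)/4$ as the interval exhausts $(0,\infty)$. We then treat all operators with a bounded kernel and singular values of order $j^{-p}$, under a tail condition on the kernel which is automatic for $p<1$. For these we obtain the exact asymptotic minimax risk over all sequential designs. A fixed design need never lose more than a factor of order $\log n$, and two stages suffice to attain the optimal rate. At the boundary of the tail condition, even sequential designs can fail to adapt.

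## Introduction

Consider the recovery of an element $x_0$ of a Hilbert space $X$ from
$$y_i=Tx_0(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $T$ is a known compact operator with singular values of order $j^{-p}$. The solution satisfies a source condition of unknown order $\nu$, and we write $s=2p\nu$.

Loubes and Ludeña [12] take the design $(t_i)$ as given. They propose a penalized choice among linear regularization operators, with weights subject to a Kraft inequality, and state an oracle inequality leading to the rate $n^{-2s/(2s+2p+1)}$. Their oracle knows $\nu$, but cannot use it to place the observations. A statistician who knew $\nu$ would do so. We study how far adaptation can be pushed towards this stronger benchmark.

Adaptation in a given experiment is well understood: see Cavalier, Golubev, Picard and Tsybakov [4], Golubev [8], and Li and Werner [11]. For a given random design and a known ellipsoid, Pathak, Wainwright and Xiao [13] determine the minimax risk up to a constant. Optimal designs for Tikhonov and spectral cut-off estimators are derived by Biedermann, Bissantz, Dette and Jones [2]. Efromovich [5] obtains sharp adaptive results with sequential designs in direct regression, where the optimal design does not depend on the smoothness. Closest to us, Belitser [1] optimizes the allocation of measurements in Pinsker's problem [14] for a known ellipsoid. He asks for an optimal allocation that does not use the smoothness parameter.

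Our main lower bound concerns deconvolution in Gaussian noise, observed in the frequency domain with transfer function $t^{1-q}$, $q\ge1$. Let $a$ be positive and continuous on $[s_-,s_+]\subset(0,\infty)$. We require one fixed design and one estimator to do asymptotically as well, at every smoothness $s$, as the best procedure which knows $s$ and has $a(s)n/\log n$ observations. This is possible if and only if
$$\int_{s_-}^{s_+}\frac{q\,a(s)}{4(s+q)(s+2q)}\,ds\le 1 .$$
In the same problem a two-stage design loses nothing asymptotically, not even in the constant. For Sobolev ellipsoids, Belitser's question thus has a negative answer for fixed allocations and a positive one for two stages.

The upper bounds hold for operators with a bounded kernel under the tail condition **TK** below, and need no commutation between the design and $T^*T$. They follow from an oracle inequality, with leading constant tending to one, for linear estimators built on different designs.

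Section 1 gives the framework. Section 2 contains the oracle inequality and the minimax results for general operators. Section 3 proves the Kraft inequality and shows that the exponent in **TK** cannot be relaxed. Technical lemmas are collected in Section 4.

## 1. Model and assumptions

Let $X$ be a real separable Hilbert space, $(\mathcal T,\mu)$ a probability space, and $T:X\to L^2(\mu)$. We write $g\otimes h$ for the operator $x\mapsto\langle h,x\rangle g$, and $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$ for a random vector $Z$. The following four conditions are assumed throughout.

**GN Gaussian noise.** The $\varepsilon_i$ are independent $N(0,1)$ variables.

**BK bounded kernel.** $Tx(t)=\langle x,\psi_t\rangle$ for all $t\in\mathcal T$, where $t\mapsto\psi_t$ is measurable and $\|\psi_t\|\le1$.

**SV singular values.** $T\phi_j=\lambda_j\varphi_j$, where $(\phi_j)$ is an orthonormal basis of $X$, $(\varphi_j)$ is orthonormal in $L^2(\mu)$, and $\lambda_j\asymp j^{-p}$ is nonincreasing.

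**SC source condition.** With $\Lambda_\nu=(T^*T)^\nu$, the solution belongs to $A_{\nu,\rho}=\{\Lambda_\nu u:\|u\|\le\rho\}$ for some
$$(\nu,\rho)\in\Theta=[\nu_-,\nu_+]\times[\rho_-,\rho_+],\qquad 0<\nu_-<\nu_+<\infty,\quad 0<\rho_-\le\rho_+<\infty .$$

By **BK**, $\sum\lambda_j^2\le1$. Hence $p>1/2$, and $A_{\nu,\rho}$ decreases with $\nu$. The measure $\mu$ defines the source sets but does not constrain the design. We set $s=2p\nu$ and $s_\pm=2p\nu_\pm$, and denote by $\Pi_d$ the orthogonal projection onto $\mathrm{span}(\phi_1,\dots,\phi_d)$. Constants $c,C$ depend on $T$ and $\Theta$, and $o(1)$ terms are uniform over $\Theta$.

The next condition will be mentioned whenever it is needed.

**TK tail of the kernel.** For some $q>p$,
$$\sup_{t}\|(I-\Pi_d)\psi_t\|\le Cd^{1-q},\qquad d\ge1.\tag{2}$$

**Remark 1.1.** Inequality (2) always holds with $q=1$, so **TK** is automatic if $p<1$. If the functions $\varphi_j(t)=\lambda_j^{-1}\langle\phi_j,\psi_t\rangle$ are uniformly bounded, it holds with $q=p+1/2$.

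A *procedure* consists of a design and an estimator. Points may be repeated. In a *sequential* design, $t_i$ is a function of $y_1,\dots,y_{i-1}$ and of an independent random seed. A design is *fixed* if it does not depend on the observations. A *two-stage* design is a fixed design followed by a second batch of points chosen from the first data. Our lower bounds allow randomization, and our constructions do not use it. Set
$$\mathcal R(\hat x;\nu,\rho)=\sup_{x_0\in A_{\nu,\rho}}\mathbb E\|\hat x-x_0\|^2,\qquad r_m(\nu,\rho)=\inf\mathcal R(\hat x;\nu,\rho),$$
where the infimum is over all sequential procedures with $\lfloor m\rfloor$ observations. These may depend on $(\nu,\rho)$.

To compute $r_m$ we use a form of Elfving's construction [6]. A *scheme* is a random pair $(\mathbf t,g)$ in $\mathcal T\times X$ with finite *cost* $G=\|g\|_2$. Its *operator* is $\Phi=\mathbb E\,g\otimes\psi_{\mathbf t}$, so that $\|\Phi\|\le G$. Two schemes can be added: choose the $i$-th with probability $\pi_i=G_i/(G_1+G_2)$ and divide its vector $g$ by $\pi_i$. The result has operator $\Phi_1+\Phi_2$ and cost $G_1+G_2$. Define
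$$e_m^2(\nu,\rho)=\inf_{\text{schemes}}\Big\{\rho^2\|(I-\Phi)\Lambda_\nu\|^2+\frac{G^2}{m}\Big\}.\tag{3}$$

**Example 1.1.** Let $P$ be an orthogonal projection. Draw $\mathbf t$ from $\mu$ and set $g=\sum_{j\le d}\lambda_j^{-1}\varphi_j(\mathbf t)P\phi_j$. Then
$$\Phi=P\Pi_d,\qquad G^2=\sum_{j\le d}\lambda_j^{-2}\|P\phi_j\|^2 .$$
Put $f_n(\nu)=n^{-s/(2s+2p)}$. If $P$ has rank at most $J$ and $d=\lceil n^{1/(2s+2p)}\rceil$, we obtain
$$\|(P-\Phi)\Lambda_\nu\|\le Cf_n(\nu),\qquad G\le C\sqrt{Jn}\,f_n(\nu).\tag{4}$$

Under **TK**, Lemma 4.1 provides $\gamma>0$ such that
$$f_n(\nu)\le Cn^{-\gamma}e_n(\nu,\rho).\tag{5}$$
Thus a small number of linear functionals can be estimated much faster than $x_0$ itself. This is our only use of **TK**.

Finally, we explain how a scheme yields a deterministic design. By Lemma 4.2, for every $N$ there are points $t_i$ and vectors $g_i$, $i\le N$, such that $\|g_i\|\le G/N$ and $\Phi_N=\sum g_i\otimes\psi_{t_i}$ satisfies $\|\Phi_N-\Phi\|\le G/\sqrt N$. A *run* of the scheme on $N$ points is the statistic
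$$Z=\sum_{i\le N} g_iy_i=\Phi_Nx_0+\zeta .$$
Here $\zeta$ is centered Gaussian with $\mathbb E\|\zeta\|^2\le G^2/N$, so $\|Z-\Phi x_0\|_2\le CG/\sqrt N$.

Running a nearly optimal scheme for $e_N(\nu_-,\rho_+)$ gives a linear *preliminary estimator* $\tilde x$. By Lemma 4.1,
$$\|\tilde x-x_0\|_2\le CN^{-s_-/(2s_-+2p+1)}.\tag{6}$$
Given such an $\tilde x$, computed from separate observations, the *corrected run* of a scheme is
$$Z+(\Phi-\Phi_N)\tilde x=\Phi x_0+\zeta+(\Phi-\Phi_N)(\tilde x-x_0).\tag{7}$$

## 2. Adaptive choice of the design

Consider linear estimators $\hat x_k=R_k\mathbf y^{(k)}$, $k\in\mathcal K_n$. Each vector $\mathbf y^{(k)}$ is observed on its own deterministic design of at most $n$ points. We show that a small pilot experiment, with separate observations, can tell which of these experiments is worth performing.

**Theorem 2.1.** *Assume* **TK**. *There is $\delta>0$ such that the following holds for all large $n$ and every nonempty family with $|\mathcal K_n|\le n^\delta$. There exist*

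- *a deterministic pilot design of at most $4n^{1-\delta}$ points,*
- *an index $\hat k$ depending only on the pilot data,*
- *an estimator $\hat x$ depending only on the pilot data and on $\hat x_{\hat k}$,*

*such that, for all $(\nu,\rho)\in\Theta$ and $x_0\in A_{\nu,\rho}$,*
$$\|\hat x-x_0\|_2\le(1+3n^{-\delta})\min_{k\in\mathcal K_n}\|\hat x_k-x_0\|_2+Ce_{n^{1+\delta}}(\nu,\rho).\tag{8}$$

The theorem can be used in two ways. We may observe $\mathbf y^{(\hat k)}$ only, after the pilot, which gives a two-stage design. We may also observe all the $\mathbf y^{(k)}$, possibly on a common design, which gives a fixed design.

As in unbiased risk estimation, the proof exploits the fact that a norm is easier to estimate than a vector when the noise is spread over many directions. The few directions in which it is not spread are estimated separately, using (5).

*Proof.* Let $M=\lceil n^\delta\rceil$ and $N=\lfloor n/M^2\rfloor$, so that $n/N\le2M^2$. We choose $\delta$ with $10\delta\le\gamma$ and $4\delta<(1-2\delta)s_-/(2s_-+2p+1)$. The pilot will consist of at most $3M+1$ runs on $N$ points each.

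*The pilot design.* Write $\hat x_k=\sum_{i\le n_k}g_{k,i}y_i^{(k)}$ and $V_k=\sum_i\|g_{k,i}\|^2$. Choosing $i$ uniformly and multiplying $g_{k,i}$ by $n_k$ gives a scheme with
$$G_k^2\le nV_k,\qquad \|\hat x_k-x_0\|_2^2=\|(I-\Phi_k)x_0\|^2+V_k .$$

Let $\nu_1<\dots<\nu_M$ be equispaced from $\nu_-$ to $\nu_+$, and set $\beta_l=2e_{nM}(\nu_l,\rho_+)$. This sequence is nonincreasing. For each $l$ choose an auxiliary scheme, labelled $[l]$, with
$$\rho_+\|(I-\Phi_{[l]})\Lambda_{\nu_l}\|\le\beta_l,\qquad G_{[l]}\le\sqrt{nM}\,\beta_l .$$
Let $\alpha$ range over all the labels $k$ and $[l]$, and put $\sigma_\alpha=G_\alpha/\sqrt n$.

We compute a preliminary estimator $\tilde x$ and, for each $\alpha$, a corrected run $Z_\alpha$. Its noise $\zeta_\alpha$ has a known covariance $\Gamma_\alpha$ with $\mathrm{Tr}\,\Gamma_\alpha\le2M^2\sigma_\alpha^2$. Let $P$ project onto the span of the $M^{13}$ leading eigenvectors of all the $\Gamma_\alpha$, and let $Q=I-P$. Then $P$ is deterministic, its rank is at most $2M^{14}$, and
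$$\|Q\Gamma_\alpha Q\|\le2M^{-11}\sigma_\alpha^2 .$$
Finally, for each $l$ we run the scheme of (4), for this $P$ and for $\nu_l$, and call the result $z_l$.

*A good event.* Let $l^*$ be the largest $l$ with $\nu_l\le\nu$, and put $\beta=\beta_{l^*}$. Lemma 4.1 gives $\beta\le Ce_{n^{1+\delta}}(\nu,\rho)$. Set $u_\alpha=Q\Phi_\alpha x_0$ and, for $\alpha\ne\alpha'$,
$$D_{\alpha\alpha'}=\Big(\|Q(Z_\alpha-Z_{\alpha'})\|^2-\mathrm{Tr}\,Q(\Gamma_\alpha+\Gamma_{\alpha'})Q\Big)_+^{1/2}.$$
We claim that, outside an event of probability at most $CM^2e^{-M}$,
$$\big|D_{\alpha\alpha'}-\|u_\alpha-u_{\alpha'}\|\big|\le\frac{\sigma_\alpha+\sigma_{\alpha'}}{M}\quad(\alpha\neq\alpha'),\qquad\|z_l-Px_0\|\le\beta_l\quad(l\le l^*).\tag{9}$$

By (6) and Lemma 4.3(a), $\|\tilde x-x_0\|\le M^{-3}$ with probability at least $1-e^{-M}$. In that case the last term of (7) has norm at most $2M^{-2}\sigma_\alpha$. Conditionally on $\tilde x$, apply Lemma 4.3(b) with $\zeta=Q(\zeta_\alpha-\zeta_{\alpha'})$ and $\sigma=\sigma_\alpha+\sigma_{\alpha'}$. This gives the first part of (9) once $M\ge9$.

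For $l\le l^*$ we have $x_0\in A_{\nu_l,\rho_+}$, so (4) gives $\|z_l-Px_0\|_2\le CM^8f_n(\nu_l)$. Combine Lemma 4.3(a), inequality (5) and $e_n\le\sqrt M\,e_{nM}$. With probability at least $1-e^{-M}$,
$$\|z_l-Px_0\|\le CM^9n^{-\gamma}\beta_l\le\beta_l .$$
A union bound proves the claim.

*Selection.* For $l\le l^*$ we have $\|u_{[l]}-Qx_0\|\le\beta_l$. Apply the rule of Lemma 4.4 twice: to the numbers $D_{[l][l']}$, and to the observed distances $\|z_l-z_{l'}\|$. This yields an index $\hat l$ and a vector $\hat z$ such that, on the event (9),
$$\hat l\ge l^*,\qquad\|u_{[\hat l]}-Qx_0\|\le5\beta,\qquad\|\hat z-Px_0\|\le5\beta .$$

Let $\hat k$ minimize $(D_{k[\hat l]}^2+V_k)^{1/2}$, and put
$$L_k=(\|u_k-Qx_0\|^2+V_k)^{1/2}\le\|\hat x_k-x_0\|_2 .$$
On (9), the criterion differs from $L_k$ by at most $(\sigma_k+\sigma_{[\hat l]})/M+5\beta\le L_k/M+6\beta$. Hence
$$(1-1/M)L_{\hat k}\le(1+1/M)\min_kL_k+12\beta .$$

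Let $\hat x$ be the projection of $Q\hat x_{\hat k}+\hat z$ onto the ball of radius $\rho_+$, which contains $x_0$. Given pilot data satisfying (9), the conditional root mean squared error of $\hat x$ is at most $L_{\hat k}+5\beta$. The exceptional event adds at most $CMe^{-M/2}$ to $\|\hat x-x_0\|_2$. This is $o(e_{n^{1+\delta}})$ by Lemma 4.1, and (8) follows. □

We now identify the benchmark $r_n$ and derive the consequences for adaptation.

**Theorem 2.2.** *Assume* **TK**, *and let $\delta$ be as in Theorem 2.1. Uniformly over $\Theta$:*

*(i) $r_n(\nu,\rho)=(1+o(1))\,e_n^2(\nu,\rho)$. This risk is asymptotically attained by a linear estimator on a deterministic design, both depending on $(\nu,\rho)$.*

*(ii) There is a two-stage procedure with $n$ observations, not depending on $(\nu,\rho)$, such that*
$$\mathcal R(\hat x;\nu,\rho)^{1/2}\le(1+o(1))\,r_n(\nu,\rho)^{1/2}+C\,r_{n^{1+\delta}}(\nu,\rho)^{1/2}.$$
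*Its risk is therefore always $O(r_n)$, and it is $(1+o(1))r_n$ whenever $r_{n^{1+\delta}}=o(r_n)$.*

*(iii) There is a procedure with a fixed design of $n$ points, not depending on $(\nu,\rho)$, such that $\mathcal R(\hat x;\nu,\rho)\le C\,r_{n/\log n}(\nu,\rho)$.*

If the singular functions are uniformly bounded, Remark 1.1 and Lemma 4.1 give $r_n\asymp n^{-2s/(2s+2p+1)}$. The rate in [12] then cannot be improved by any sequential design, and (ii) attains the exact constant. Section 3.1 gives operators for which $r_n$ is polynomially smaller.

*Proof.* *Upper bound in (i).* Compute $\tilde x$ from $\lceil\sqrt n\rceil$ points. Use the remaining $N$ points for a corrected run of a nearly optimal scheme in (3). This estimator is linear. By (7), its root mean squared error on $A_{\nu,\rho}$ is at most
$$\Big(\rho^2\|(I-\Phi)\Lambda_\nu\|^2+\frac{G^2}N\Big)^{1/2}+\frac G{\sqrt N}\|\tilde x-x_0\|_2\le(1+o(1))e_n .$$
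This step does not use **TK**.

*Lower bound in (i).* Let $E$ be the range of $\Pi_D$, and extend operators on $E$ by zero on $E^\perp$. For an operator $B$ on $E$ set
$$\mathcal N(B)=\inf_{\text{schemes}}\big(\rho^2\|(B-\Pi_D\Phi\Pi_D)\Lambda_\nu\|^2+G^2/n\big)^{1/2}.$$
Since schemes can be added and rescaled, $\mathcal N$ is a seminorm.

In computing $\mathcal N(\Pi_D)$, only schemes with $G\le2\rho\sqrt n$ matter. Replacing $g$ by $\Pi_Dg$ does not increase the cost, and
$$\|(I-\Pi_D\Phi)\Lambda_\nu\|\le\|(\Pi_D-\Pi_D\Phi\Pi_D)\Lambda_\nu\|+(1+G)\lambda_D^{2\nu}.$$
We may therefore fix $D$ so large that $\mathcal N(\Pi_D)\ge(1-1/n)e_n$.

By the Hahn–Banach theorem there is an operator $W$ on $E$ with $\mathrm{Tr}\,W=\mathcal N(\Pi_D)$ and $\mathrm{Tr}(W^*B)\le\mathcal N(B)$ for all $B$. Let
$$W\Lambda_\nu^{-1}=\sum_i\omega_i\,v_i\otimes u_i,\qquad\omega_1\ge\omega_2\ge\dots>0,$$
be a singular value decomposition on $E$, and put $S=\sum\omega_i$ and $U=\sum v_i\otimes u_i$. For real $\xi_1,\xi_2$, a unit vector $g\in E$ and $t\in\mathcal T$, take
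$$B=\xi_1\rho^{-1}U\Lambda_\nu^{-1}+\xi_2\sqrt n\;g\otimes\Pi_D\psi_t .$$
The deterministic scheme $(t,\xi_2\sqrt n\,g)$ shows that $\mathcal N(B)\le(\xi_1^2+\xi_2^2)^{1/2}$. On the other hand, $\mathrm{Tr}(W^*B)=\xi_1S/\rho+\xi_2\sqrt n\langle g,W\psi_t\rangle$. Consequently
$$S^2/\rho^2+n\sup_t\|W\psi_t\|^2\le1.\tag{10}$$

Let $J=\lceil\log^2n\rceil$ and let $P$ project onto the span of the $v_i$ with $i\le J$. By (4) and (5),
$$\mathrm{Tr}(PW)=\mathrm{Tr}(W^*P)\le\mathcal N(P)\le C\sqrt J\,f_n(\nu)=o(e_n).$$
So $W'=(I-P)W=\sum_{i>J}\omega_i\,v_i\otimes\Lambda_\nu u_i$ has trace at least $(1-o(1))e_n$. Moreover $\omega_i\le S/J$ for $i>J$, and $\|W'\psi_t\|\le\|W\psi_t\|$. Lemma 4.5 and (10) give, for every $\eta\in(0,1)$,
$$r_n\ge(1-\eta)(1-o(1))e_n^2-C_\eta e^{-c_\eta\log^2n}.$$
Since $e_n^2\ge c/n$, this proves (i).

*Proof of (ii).* Put $n'=n-\lceil4n^{1-\delta}\rceil$. Take a product grid in $\Theta$ with $\lfloor n^{\delta/2}\rfloor$ equispaced values in each coordinate, endpoints included. To each grid point attach the linear estimator of (i) with $n'$ observations. Every $A_{\nu,\rho}$ is contained in the class of a grid point at distance $O(n^{-\delta/2})$. By Lemma 4.1(b), the corresponding estimator has risk at most $(1+o(1))e_n^2(\nu,\rho)$ on $A_{\nu,\rho}$. Apply Theorem 2.1 and observe only the selected design.

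*Proof of (iii).* Take $K=\lceil\log n\rceil$ equispaced values of $\nu$, endpoints included, and the radius $\rho_+$. To each attach the linear estimator of (i) with $\lfloor n'/K\rfloor$ observations. By Lemma 4.1(b), one of them has risk at most $Ce^2_{n/\log n}(\nu,\rho)$ on $A_{\nu,\rho}$. Observe all $K$ designs together with the pilot, and apply Theorem 2.1. □

## 3. Lower bounds for adaptation

### 3.1. Fixed designs in deconvolution

Fix $q\ge1$. Let $\mathcal T=\{1,2,\dots\}$ and $\psi_t=b_t\phi_t$ with $b_t=t^{1-q}$. Model (1) becomes
$$y_i=b_{t_i}\langle x_0,\phi_{t_i}\rangle+\varepsilon_i .\tag{11}$$
If $(\phi_t)$ is the cosine basis, each observation measures one Fourier coefficient of a periodic convolution of $x_0$. The case $q=1$ is Fourier sampling without blur.

Take any $p\in(q-1/2,q)$ and $\mu\{t\}=\kappa^2t^{2q-2p-2}$, where $\kappa$ normalizes $\mu$. Then $\lambda_t=\kappa t^{-p}$, and **BK**, **SV** and **TK** hold. The source sets are the Sobolev ellipsoids
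$$A_{\nu,\rho}=\Big\{x:\sum_tt^{2s}\langle x,\phi_t\rangle^2\le\varrho^2\Big\},\qquad\varrho=\kappa^{2\nu}\rho .$$

For a continuous function $a:[s_-,s_+]\to(0,\infty)$, define
$$\Sigma(a)=\int_{s_-}^{s_+}\frac{q\,a(s)}{4(s+q)(s+2q)}\,ds,\qquad\Delta_n(a)=\inf\ \sup_{(\nu,\rho)\in\Theta}\frac{\mathcal R(\hat x;\nu,\rho)}{r_{a(s)n/\log n}(\nu,\rho)} .$$
The infimum is over all estimators and all fixed designs of $n$ points, randomized or not. In this subsection constants may also depend on $a$.

**Theorem 3.1.** *Consider model (11). If $\Sigma(a)>1$, then $\liminf_n\Delta_n(a)>1$. If $\Sigma(a)\le1$, then $\limsup_n\Delta_n(a)\le1$, and deterministic designs achieve this.*

Taking $a$ constant, the best fixed design divides the sample size by
$$(1+o(1))\,\frac14\log\left(\frac{(s_++q)(s_-+2q)}{(s_++2q)(s_-+q)}\right)\log n .$$
The coefficient of $\log n$ increases to $(\log2)/4$ as $s_-\downarrow0$ and $s_+\uparrow\infty$, whatever the value of $q$.

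We shall see that $r_n\asymp n^{-s/(s+q)}$ in this model. Hence no fixed design attains the optimal rate uniformly on a nondegenerate interval of smoothness, and the logarithm in Theorem 2.2(iii) cannot be improved. In contrast, the two-stage procedure of Theorem 2.2(ii) has risk $(1+o(1))r_n$.

*Proof.* *The benchmark.* For real $d>0$, let $h_t=(1-(t/d)^s)_+$ be Pinsker's weights. If a scheme satisfies $\rho\|(I-\Phi)\Lambda_\nu\|\le\varrho d^{-s}$, then $\langle\Phi\phi_t,\phi_t\rangle\ge1-(t/d)^s$ for all $t$. Since
$$\langle\Phi\phi_t,\phi_t\rangle=b_t\,\mathbb E\big[\mathbf 1_{\{\mathbf t=t\}}\langle g,\phi_t\rangle\big],$$
its cost is at least $\sum_th_t/b_t$. This cost is achieved by taking $\mathbb P(\mathbf t=t)$ proportional to $h_t/b_t$ and $g=(\sum_jh_j/b_j)\phi_{\mathbf t}$. Therefore
$$e_m^2=\inf_{d>0}\Big\{\varrho^2d^{-2s}+\frac1m\Big(\sum_th_tt^{q-1}\Big)^2\Big\}=(1+o(1))\min_{d>0}\Big\{\varrho^2d^{-2s}+\frac{s^2d^{2q}}{q^2(s+q)^2m}\Big\}.$$
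This is the allocation problem for known smoothness considered in [1].

Introduce the constants
$$c_1=\int_0^1(1-u^s)u^{s+2q-1}du=\frac{s}{2(s+q)(s+2q)},$$
$$c_2=\int_0^1(1-u^s)^2u^{2q-1}du=\frac{s^2}{2q(s+q)(s+2q)},$$
and note that $c_1+c_2=\int_0^1(1-u^s)u^{2q-1}du$. From now on $w$ and $d$ are given by
$$w=\frac{q(s+q)}{2(s+2q)}\,m,\qquad c_1d^{2s+2q}=\varrho^2w.\tag{12}$$
The expression to be minimized above equals $\varrho^2d^{-2s}+c_2d^{2q}/w$. Because $qc_2=sc_1$, its minimizer is the $d$ of (12). By Theorem 2.2(i),
$$r_m(\nu,\rho)=(1+o(1))\,(c_1+c_2)\frac{d^{2q}}{w}.\tag{13}$$
In the rest of the proof, $m=a(s)n/\log n$.

*Necessity.* Suppose that $\Sigma(a)>1$. Decreasing $a$ decreases $\Delta_n(a)$, so we may assume that $a$ is continuously differentiable. Suppose, for a contradiction, that along a subsequence some fixed-design procedures have $\mathcal R\le(1+o(1))r_m$ uniformly over $\Theta$. Fix $\rho$. Let $n_t$ be the expected number of observations at frequency $t$. It does not depend on $x_0$, and $\sum n_t=n$.

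Define a probability density on $\mathbb R$, and a local average of the allocation, by
$$F_s(v)=c_2^{-1}(1-e^{sv})^2e^{2qv}\mathbf 1_{\{v\le0\}},\qquad\bar w(s)=\sum_tn_tF_s\big(\log t-\log d(s)\big).$$
We apply Lemma 4.5 to $W=\sum_tt^{2q-1}h_t\,\phi_t\otimes\phi_t$, for which $\omega_t=t^{2q-1}h_t\lambda_t^{-2\nu}$. Take $S=\sum\omega_t$. Then
$$\mathrm{Tr}\,W\sim(c_1+c_2)d^{2q},\qquad\frac{S^2}{\rho^2}\sim\frac{c_1^2d^{2s+4q}}{\varrho^2}=c_1wd^{2q},$$
$$H=\sum_tn_tt^{2q}h_t^2=c_2\bar w(s)d^{2q}.$$
We may take $J\asymp d\ge n^c$, so the remainder in the lemma is negligible. Comparing with (13),
$$\frac{\mathcal R(\hat x;\nu,\rho)}{r_m(\nu,\rho)}\ge(1-o(1))\frac{(c_1+c_2)w}{c_1w+c_2\bar w}-o(1).$$
It follows that, uniformly in $s$,
$$\bar w(s)\ge(1-o(1))\,w(s).\tag{14}$$

We now integrate (14) over the smoothness. Put $\ell(s)=\log d(s)$. By (12), uniformly in $s$,
$$-\ell'(s)=(1+o(1))\frac{\log n}{2(s+q)^2},$$
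and hence
$$\int_{s_-}^{s_+}w(s)|\ell'(s)|\,ds=(1+o(1))\,n\,\Sigma(a).\tag{15}$$
On the other hand, we claim that
$$\sup_t\int_{s_-}^{s_+}F_s(\log t-\ell(s))\,|\ell'(s)|\,ds\le1+o(1).\tag{16}$$
To see this, substitute $v=\log t-\ell(s)$. Since $F_s(v)\le Ce^{2qv}$, the range $v<-\sqrt{\log n}$ contributes $o(1)$. The range $-\sqrt{\log n}\le v\le0$ corresponds to an interval of values of $s$ of length $O((\log n)^{-1/2})$. As $|F_s(v)-F_{s'}(v)|\le C|s-s'|e^{2qv}$, we may freeze the index $s$ on that interval at a cost $o(1)$. What remains is at most the integral of a probability density. This proves (16).

By (16), $\int\bar w|\ell'|\,ds\le(1+o(1))n$. Together with (14) and (15), this gives $\Sigma(a)\le1$, a contradiction.

*Sufficiency.* Put $\tau(s)=1/(2s+2q)$ and $\epsilon_n=(\log n)^{-1/2}$. Define $\chi$ on $[\tau(s_+),\tau(s_-)]$ by
$$\chi(\tau(s))=\frac{q(s+q)}{2(s+2q)}\,a(s),$$
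and extend it continuously by constants on both sides. Its integral over $[\tau(s_+),\tau(s_-)]$ equals $\Sigma(a)\le1$. Let
$$\chi_n(u)=\begin{cases}\epsilon_n,&0\le u<\tau(s_+)-\epsilon_n,\\ \chi(u),&\tau(s_+)-\epsilon_n\le u\le\tau(s_-)+\epsilon_n,\\0,&u>\tau(s_-)+\epsilon_n.\end{cases}$$
Observe frequency $t$ exactly
$$n_t=\Big\lceil\theta_n\,\frac{n}{t\log n}\,\chi_n\Big(\frac{\log t}{\log n}\Big)\Big\rceil$$
times. Since $\tau(s_-)<1/2$, we have $\sum_tn_t\le\theta_nn(\Sigma(a)+o(1))+o(n)$. We may thus choose $\theta_n\to1$ so that $\sum_tn_t\le n-4n^{1-\delta}$.

Let $\bar y_t$ be the mean of the observations at $t$. For given $(\nu,\rho)$, consider $\sum_{t<d}h_tb_t^{-1}\bar y_t\phi_t$, with $d$ as in (12). Its squared bias on $A_{\nu,\rho}$ is at most $\varrho^2d^{-2s}=c_1d^{2q}/w$.

Moreover $\log d/\log n=\tau(s)+o(\epsilon_n)$. Hence $n_t\ge(1-o(1))w/t$ for $dn^{-\epsilon_n/2}\le t<d$, and $n_t\ge c\epsilon_nw/t$ for smaller $t$. The variance is therefore
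$$\sum_{t<d}\frac{h_t^2t^{2q-2}}{n_t}\le\big(c_2+o(1)+C\epsilon_n^{-1}n^{-q\epsilon_n}\big)\frac{d^{2q}}w=(c_2+o(1))\frac{d^{2q}}w .$$
By (13), this estimator has maximal risk at most $(1+o(1))r_m(\nu,\rho)$.

All these estimators use the same design. Apply Theorem 2.1 to those indexed by the grid in the proof of Theorem 2.2(ii). Moving to a neighbouring grid point changes (13) by a factor $1+o(1)$, and $e^2_{n^{1+\delta}}=o(r_m)$. The common design and the pilot together form a deterministic design of at most $n$ points, which completes the proof. □

### 3.2. The boundary of the tail condition

The strict inequality $q>p$ in **TK** cannot be relaxed in Theorem 2.2(ii). In particular, under **BK** and **SV** alone, two-stage adaptation at the optimal rate is possible for every operator if and only if $p<1$.

**Proposition 3.2.** *For every $p\ge1$ there is an operator satisfying* **BK**, **SV** *and (2) with $q=p$, such that $r_n(\nu,\rho)\le Cn^{-s/(s+p)}$ and the following holds. If a sequence of sequential procedures with $n$ observations has $\mathcal R(\hat x;\nu_+,\rho)=O(r_n(\nu_+,\rho))$, then for every $\nu\in[\nu_-,\nu_+)$,*
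$$\liminf_n\Big(\frac n{\log n}\Big)^{s/(s+p)}\mathcal R(\hat x;\nu,\rho)>0 .$$

*Proof.* Let $\mathcal T=[0,1)\cup\{1,2,\dots\}$. Let $\mu$ be half of Lebesgue measure on $[0,1)$, together with masses $3/(\pi t)^2$ at the integers $t\ge1$. Put $\mathcal L=\{2,4,8,\dots\}$ and let $(\vartheta_i)$ be the Rademacher functions. Define
$$\psi_t=\begin{cases}\frac{\sqrt6}{\pi}\sum_{i\ge1}2^{-ip}\vartheta_i(t)\phi_{2^i},&t\in[0,1),\\ t^{1-p}\phi_t,&t\ge1,\ t\notin\mathcal L,\\0,&t\in\mathcal L.\end{cases}$$
Then $T^*T$ is diagonal with $\lambda_j^2=3\pi^{-2}j^{-2p}$. Condition **BK** holds, and so does (2) with $q=p$.

Take the scheme of Example 1.1, with $P$ the projection onto the coordinates in $\mathcal L$. Add to it the deterministic schemes $(j,j^{p-1}\phi_j)$ for $j\le d$, $j\notin\mathcal L$. The sum has operator $\Pi_d$ and cost at most $Cd^p$. Hence $e_n^2\le Cn^{-s/(s+p)}$. The upper bound in Theorem 2.2(i), which did not use **TK**, gives the same bound for $r_n$.

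For the lower bound we use the two-point argument of Lepski [10] and Brown and Low [3]. Choose $j\in\mathcal L$ with $j\asymp(n/\log n)^{1/(2s+2p)}$, and let $x=\epsilon j^{-s}\phi_j$. For small $\epsilon$, we have $x\in A_{\nu,\rho}$ and $\sup_t|Tx(t)|^2\le C\epsilon^2(\log n)/n$. Whatever the sequential design, it follows that $\mathbb E_0(d\mathbb P_x/d\mathbb P_0)^2\le n^{C\epsilon^2}$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P_x\big(\|\hat x\|\ge\|x\|/2\big)^2\le4n^{C\epsilon^2}\,\frac{\mathbb E_0\|\hat x\|^2}{\|x\|^2}.$$
Here $\mathbb E_0\|\hat x\|^2=O(n^{-s_+/(s_++p)})$, while $\|x\|^2\asymp\epsilon^2(\log n/n)^{s/(s+p)}$. As $s<s_+$, the right side tends to zero if $\epsilon$ is small enough. The risk at $x$ is then at least $(1-o(1))\|x\|^2/4$. □

## 4. Appendix

The first lemma gives the order of $e_m$ and its dependence on the parameters.

**Lemma 4.1.** *Let $m\ge2$.*

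*(a) We have $e_m(\nu,\rho)\le Cm^{-s/(2s+2p+1)}$. If (2) holds for some $q>0$, then $e_m(\nu,\rho)\ge cm^{-s/(2s+2q)}$. In particular, $e_m\ge cm^{-1/2}$ always.*

*(b) The function $e_m(\nu,\rho)$ is nonincreasing in $m$ and in $\nu$. For $m'\le m$ and parameters in $\Theta$ with $\nu'\le\nu$ and $\rho'\ge\rho$,*
$$e_{m'}(\nu',\rho')\le\Big(1+\frac Cm\Big)\frac{\rho'}\rho\sqrt{\frac m{m'}}\;m^{C(\nu-\nu')}\,e_m(\nu,\rho).$$

*Proof.* The upper bound in (a) follows from Example 1.1 with $P=I$ and $d=\lceil m^{1/(2s+2p+1)}\rceil$. For the lower bound, let $\Pi=\Pi_{2d}-\Pi_d$. Every scheme satisfies
$$d=\mathrm{Tr}\,\Pi(I-\Phi)\Pi+\mathbb E\langle\Pi g,\Pi\psi_{\mathbf t}\rangle\le d\,\lambda_{2d}^{-2\nu}\|(I-\Phi)\Lambda_\nu\|+CGd^{1-q}.$$
So either $\|(I-\Phi)\Lambda_\nu\|\ge cd^{-s}$ or $G\ge cd^q$. Take $d=\lceil m^{1/(2s+2q)}\rceil$.

In (b), monotonicity and the dependence on $m'$ and $\rho'$ follow from (3) and $\lambda_1\le1$. For the dependence on $\nu'$, choose $D$ with $\lambda_D^{2\nu_-}\le m^{-2}$ and $\lambda_D\ge m^{-C}$. Then
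$$\|(I-\Phi)\Lambda_{\nu'}\|\le\lambda_D^{-2(\nu-\nu')}\|(I-\Phi)\Lambda_\nu\|+(1+G)m^{-2}.$$
Only schemes with $G\le2\rho\sqrt m$ matter in (3). For these, the last term is at most $Cm^{-3/2}\le Ce_m/m$. □

The next lemma is Maurey's sampling argument [15].

**Lemma 4.2.** *For every scheme and every $N\ge1$, there are $t_i\in\mathcal T$ and $g_i\in X$ with $\|g_i\|\le G/N$ and $\|\sum_{i\le N}g_i\otimes\psi_{t_i}-\Phi\|\le G/\sqrt N$.*

*Proof.* We may assume $G>0$. Reweight the law of $(\mathbf t,g)$ by $\|g\|/\mathbb E\|g\|$, and rescale $g$ to have norm $\mathbb E\|g\|\le G$. This leaves $\Phi$ unchanged. The mean of $N$ independent copies of $g\otimes\psi_{\mathbf t}$ has expected squared Hilbert–Schmidt distance at most $G^2/N$ from $\Phi$. Choose a realization that does no worse. □

**Lemma 4.3.** *Let $M\ge1$.*

*(a) A Gaussian vector $Z$ in $X$ satisfies $\|Z\|\le3\sqrt M\,\|Z\|_2$ with probability at least $1-e^{-M}$.*

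*(b) Let $v\in X$, and let $\zeta$ be centered Gaussian with covariance $\Gamma$ of finite rank. Suppose $\mathrm{Tr}\,\Gamma\le2M^2\sigma^2$ and $\|\Gamma\|\le2M^{-11}\sigma^2$. Then $D=(\|v+\zeta\|^2-\mathrm{Tr}\,\Gamma)_+^{1/2}$ satisfies $|D-\|v\||\le7M^{-2}\sigma$ with probability at least $1-4e^{-M}$.*

*Proof.* Gaussian concentration gives $\|Z\|\le(1+\sqrt{2M})\|Z\|_2$ with probability at least $1-e^{-M}$, which proves (a).

For (b), with probability at least $1-4e^{-M}$ we have both
$$|\langle v,\zeta\rangle|\le\|v\|\sqrt{2M\|\Gamma\|}\quad\text{and}\quad\big|\|\zeta\|^2-\mathrm{Tr}\,\Gamma\big|\le2\sqrt{M\|\Gamma\|\,\mathrm{Tr}\,\Gamma}+2M\|\Gamma\| .$$
The first is the Gaussian tail bound, and the second follows from Lemma 1 of Laurent and Massart [9]. Hence
$$|D^2-\|v\|^2|\le4M^{-5}\sigma\|v\|+9M^{-4}\sigma^2 .$$
Since $D+\|v\|\ge\max(\|v\|,|D-\|v\||)$, this implies $|D-\|v\||\le4M^{-5}\sigma+3M^{-2}\sigma$. □

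The following is Lepski's rule [10], with approximate distances.

**Lemma 4.4.** *Let $\beta_1\ge\dots\ge\beta_M>0$, and let $z,z_1,\dots,z_M\in X$ satisfy $\|z_l-z\|\le\beta_l$ for $l\le l^*$. Suppose $|D_{ll'}-\|z_l-z_{l'}\||\le\beta_l$ for $l<l'$. Let $\hat l$ be the largest $l'$ such that $D_{ll'}\le3\beta_l$ for all $l<l'$. Then $\hat l\ge l^*$ and $\|z_{\hat l}-z\|\le5\beta_{l^*}$.*

*Proof.* For $l<l^*$ we have $D_{ll^*}\le2\beta_l+\beta_{l^*}\le3\beta_l$, so $\hat l\ge l^*$. If $\hat l>l^*$, then $\|z_{\hat l}-z_{l^*}\|\le D_{l^*\hat l}+\beta_{l^*}\le4\beta_{l^*}$. □

The last lemma is a weighted van Trees inequality, in the manner of Gill and Levit [7], with a prior that concentrates on the source set as in Pinsker's argument [14].

**Lemma 4.5.** *Let $W=\sum_i\omega_i\,v_i\otimes\Lambda_\nu u_i$ be a finite sum, where $(u_i)$ and $(v_i)$ are orthonormal, $0<\omega_i\le S/J$ and $\sum\omega_i\le S$. Consider a sequential procedure such that $\mathbb E_x\sum_{l\le n}\|W\psi_{t_l}\|^2\le H$ for all $x\in X$. For every $\eta\in(0,1)$,*
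$$\mathcal R(\hat x;\nu,\rho)\ge(1-\eta)\frac{(\mathrm{Tr}\,W)^2}{S^2/\rho^2+H}-C_\eta e^{-c_\eta J},$$
*where $c_\eta,C_\eta>0$ depend only on $\eta$ and $\rho_+$.*

*Proof.* We may assume $\|\hat x\|\le\rho$. Let $\pi$ be a smooth, compactly supported density with second moment less than one and Fisher information $I\le1/(1-\eta)$. It can be obtained by smoothly truncating the square root of the $N(0,1-\eta/2)$ density. Draw $z_i$ independently from $\pi$ and set
$$x=\sum_i\tau_iz_i\Lambda_\nu u_i,\qquad\tau_i=\rho\sqrt{\omega_i/S}.$$

We have $x\in A_{\nu,\rho}$ as soon as $\sum(\omega_i/S)z_i^2\le1$. Since $\sum(\omega_i/S)^2\le1/J$, Hoeffding's inequality shows that this fails with probability at most $e^{-c_\eta J}$. Also $\|x\|\le C_\eta$. The Bayes risk therefore satisfies
$$\mathbb E\|\hat x-x\|^2\le\mathcal R(\hat x;\nu,\rho)+C_\eta e^{-c_\eta J}.$$

Given the random seed, the joint density of $(z,y)$ is proportional to
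$$\prod_i\pi(z_i)\prod_l\exp\{-(y_l-\langle x,\psi_{t_l}\rangle)^2/2\},$$
where $t_l$ is a function of $y_1,\dots,y_{l-1}$. Its logarithmic derivative in $z_i$ is
$$U_i=\frac{\pi'(z_i)}{\pi(z_i)}+\tau_i\sum_l\varepsilon_l\langle\Lambda_\nu u_i,\psi_{t_l}\rangle .$$
Given $z$, the sum over $l$ is a martingale. Hence
$$\mathbb EU_i^2=I+\tau_i^2\,\mathbb E\sum_l\langle\Lambda_\nu u_i,\psi_{t_l}\rangle^2 .$$
Integration by parts in $z_i$ gives $\mathbb E[\langle\hat x-x,v_i\rangle U_i]=\tau_i\langle\Lambda_\nu u_i,v_i\rangle$. The vector $\mathbf U=\sum_i(\omega_i/\tau_i)U_iv_i$ thus satisfies
$$\mathbb E\langle\hat x-x,\mathbf U\rangle=\mathrm{Tr}\,W,\qquad\mathbb E\|\mathbf U\|^2\le IS^2/\rho^2+H .$$
The Cauchy–Schwarz inequality concludes the proof. □
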